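\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath, amssymb, amsthm, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Hardness of Robust Stability Analysis for Multi-Agent Systems with Heterogeneous Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable tests for multi-agent systems with packet loss treat the transmission probabilities as uncertain within a common interval, and they are only sufficient. This paper shows that, unless P\,=\,NP, no polynomial-time test has bounded conservatism for all agents. For every interval of positive length, we construct one agent for which it is NP-hard to tell, given an undirected network of maximum degree six with symmetric loss, whether independent Bernoulli links with probabilities in the interval can destabilize the system or whether it is exponentially stable under \emph{every} loss sequence. Five states per agent suffice if the second case is weakened to mean-square stability for all independent Markov links with correlation bounded away from $\pm1$. Both agents use the coupling through the nominal Laplacian that the decomposable model provides. Without that coupling, and at degree seven, the tolerable interval width is still NP-hard to approximate within any constant factor, for an agent that depends on the factor. For the first agent, we also prove unconditionally that polynomial Lyapunov matrices with sum-of-squares multipliers can require a degree linear in the number of agents. The key idea is an agent that averages the loss over many time scales at once.
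\end{abstract}

\section{Introduction}\label{sec:intro}
An analysis method for multi-agent systems (MASs) is useful only if its cost grows slowly with the network. For identical linear agents and ideal links, the decomposition of \cite{Massioni2009} achieves this without any loss: stability is decided by one small problem per Laplacian eigenvalue.

Packet loss destroys the decomposition. The network becomes a Markov jump linear system \cite{Costa2005} whose number of modes is exponential in the number of links. Tractable conditions have been found for links that fail simultaneously \cite{Xu2020}, for Bernoulli links with a common probability \cite{Hespe2022}, and for spreading processes \cite{Ogura2016}. Hespe and Werner \cite{Hespe2023} allow every link its own Markov chain. They regard the transition probabilities as uncertain in an interval $[\rho_l,\rho_u]$ and obtain sufficient linear matrix inequalities (LMIs) whose number is linear in the number of agents.

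This leaves open how much conservatism scalability has to cost. One might hope for a better test that underestimates the tolerable interval by at most a constant factor, as is possible for quadratic stability with low-rank uncertainty \cite{BenTal2002}. A much more modest hope is for a test that at least accepts those networks which no pattern of losses can destabilize. We show that both hopes fail unless P\,=\,NP.

Robust stability is known to be NP-hard for general uncertain matrices \cite{Poljak1993, Nemirovskii1993}, for switched systems \cite{Tsitsiklis1997}, and for jump systems with time-varying transition probabilities \cite{Lun2019}. The closest earlier result is the inapproximability of the real structured singular value \cite{Fu1997}, and lower bounds on the degree of Lyapunov functions for switched systems appear in \cite{Ahmadi2016}. These results place the hard instance in freely chosen system matrices, which is the freedom that a decomposable MAS lacks. Here, the agent is fixed, only an unweighted graph of bounded degree varies, and each uncertain parameter is the bias of one link. Moreover, our gap separates the smallest uncertainty model, constant independent probabilities, from the largest one, arbitrary switching. To bridge the two, we carry an argument from adversarial prediction \cite{Drucker2013, Qiao2019} over to linear time-invariant agents.

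Section~\ref{sec:mas} introduces the model and the results we import. Section~\ref{sec:laplacians} proves three supporting lemmata on polynomials in Laplacians, from which Section~\ref{sec:robust} derives the main theorems. Section~\ref{sec:example} turns to rings and lattices, where the obstruction is absent, and Section~\ref{sec:conclusions} concludes.

\subsection{Contribution}
For undirected networks with symmetric loss, we prove that it is NP-hard to distinguish instability under Bernoulli links in a given interval from
\begin{enumerate}[i)]
\item mean-square stability under all Markov links with correlation bounded away from $\pm1$, for a fixed agent with five states (Theorem~\ref{thm:five}), and
\item exponential stability under all loss sequences, for a fixed agent of higher order (Theorem~\ref{thm:main}).
\end{enumerate}
For the second agent, Theorem~\ref{thm:sos} gives an unconditional linear lower bound on the degree of sum-of-squares certificates. These three results use a coupling through the nominal Laplacian. Theorem~\ref{thm:pure} dispenses with it and obtains an arbitrarily large constant ratio between two narrow intervals.

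\subsection{Notation and Definitions}
We write $\unit_i$ for the unit vectors, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Graphs are finite, simple and undirected. For an edge $e=\{i,j\}$, let $\phi_e=\unit_i-\unit_j$ and $L_e=\phi_e\phi_e^\top$. Real edge weights $w$ define the Laplacian $L[w]=\sum_e w_eL_e$, whose norm is at most $2\max_e|w_e|$ times the maximum degree.

Constants, including those in $O(\cdot)$, may depend on the fixed data of a statement. They never depend on the network, the probabilities of its links, or the loss sequence.

\section{Jump Systems over Lossy Links}\label{sec:mas}
\subsection{Agents and Loss Models}
Let $\mathcal G^0=(\mathcal V,\mathcal E)$ be a graph on $N$ vertices with nominal Laplacian $L^0=L[\one]$. An \emph{agent} is a triple of rational $n_x\times n_x$ matrices $(A^d,A^c,A^p)$. As in \cite{Hespe2023}, the MAS is $x_{k+1}=A(\theta_k)x_k$ with
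\begin{equation}\label{eq:mas}
A(\theta)=I_N\otimes A^d+L[\theta]\otimes A^c+L^0\otimes A^p .
\end{equation}

\begin{assumption}
The loss is symmetric: a single variable $\theta_k^e\in\{0,1\}$ indicates whether link $e$ transmits at step $k$.
\end{assumption}

\begin{definition}[Loss Models]
\emph{Markov links} are independent chains $\{\theta^e_k\}$ that move to state $1$ with probability $p^e$ from state $1$ and with probability $q^e$ from state $0$. Their correlation is $p^e-q^e$. \emph{Bernoulli links} are those with $p^e=q^e$. The links are \emph{in} an interval $\I$ if all $p^e,q^e\in\I$.
\end{definition}

\begin{definition}[Mean-Square Stability]
The MAS is mean-square stable if $\E\|x_k\|^2\to0$ for all $x_0$ and $\theta_0$.
\end{definition}

To disprove stability, we may therefore draw $\theta_0$ at random. For \emph{known} Bernoulli probabilities, stability means that $\E[A(\theta)\otimes A(\theta)]$ is Schur \cite{Costa2005}, which can be checked in polynomial time. The difficulty below is thus caused by the uncertainty.

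\subsection{Agents from Schedules}
A \emph{schedule} of length $T\ge2$ is an expression
\begin{equation}\label{eq:schedule}
S(\theta_0,\dots,\theta_{T-1})=\sum_{a}c_a\,M_{a,T-1}\cdots M_{a,1}M_{a,0}
\end{equation}
with finitely many rational $c_a$, in which each $M_{a,t}$ is one of the symbols $I$, $L^0$ and $L[\theta_t]$. It can be evaluated on any graph. Step $t$ is \emph{idle} if $M_{a,t}=I$ for all $a$.

\begin{lemma}\label{lem:schedule}
For every schedule there is an agent with a distinguished scalar state whose values $y_k\in\mathbb R^N$ obey
\[ y_{k+T}=S(\theta_k,\dots,\theta_{k+T-1})\,y_k,\qquad k\ge0 . \]
On graphs of bounded degree, $\|x_k\|=O(\max_{0\le t<T}\|y_{k-t}\|)$ for $k\ge T$. If all other states vanish at time $0$, they vanish at time $T$. If $L^0$ does not occur in $S$, then $A^p=0$.
\end{lemma}
\begin{proof}
Use one shift register per summand. With $\xi^{a,0}=y$, let $\xi^{a,t+1}_{k+1}=M_{a,t}\xi^{a,t}_k$ for $0\le t\le T-2$ and $y_{k+1}=\sum_ac_aM_{a,T-1}\xi_k^{a,T-1}$, where the lossy Laplacian is always the current one. This is of the form \eqref{eq:mas}, and the claims follow by unrolling the registers.
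\end{proof}

\subsection{Hard Formulas}
A \emph{formula} consists of $m$ clauses, each a disjunction of three literals, in Boolean variables $z$ that occur at most $B$ times each. Let $\viol(z)$ count the violated clauses. The formula is \emph{frustrated} if $\viol(z)\ge\delta_0m$ for all $z$. We fix $B$ and $\delta_0>0$ such that both of the following theorems hold.

\begin{theorem}[Gap Satisfiability \cite{Arora1998, Feige1998}]\label{thm:pcp}
It is NP-hard to distinguish satisfiable from frustrated formulas.
\end{theorem}

\begin{theorem}[Pseudo-Expectations \cite{Grigoriev2001, Schoenebeck2008}]\label{thm:pseudo}
There is $c_0>0$ such that, for infinitely many $m$, some frustrated formula admits a linear functional $\pE$ on the functions of $z$ of degree at most $c_0m$ with $\pE[1]=1$, $\pE[f^2]\ge0$ and $\pE[f\viol]=0$ whenever the arguments obey this degree bound.
\end{theorem}

The cited form of Theorem~\ref{thm:pseudo} concerns random formulas of large constant density, and the functional annihilates the multiples of each clause's violation indicator. To bound the occurrences, delete all clauses containing a variable that occurs more than $B$ times. For large $B$, this removes only a small fraction of the clauses, and the functional remains valid.

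\section{Laplacian Polynomials with Uncertain Weights}\label{sec:laplacians}
We first turn formulas into regular expanders with a fixed threshold for the maximum cut. The gadgets follow the classical route through not-all-equal constraints, cf.~\cite{Papadimitriou1991}. Put $c=404/168$.

\begin{lemma}\label{lem:cut}
There are rational $\mu,\delta>0$ and a polynomial-time map from formulas with sufficiently many clauses to $5$-regular graphs $\Gamma$ on $n=168m$ vertices, with Laplacian $L_\Gamma$, such that
\begin{enumerate}[i)]
\item the second smallest eigenvalue of $L_\Gamma$ is at least $\mu$,
\item there are functions $s_v(z)\in\{0,1\}$, each depending on at most two variables, with $s^\top L_\Gamma s=cn-16\viol(z)$, and
\item if the formula is frustrated, every cut of $\Gamma$ has at most $(c-\delta)n$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
For a variable with $j$ occurrences, take a cycle of length $4j$ whose vertices stand alternately for the variable and its negation. Assign to each occurrence its own vertex with the right literal. For a clause $\ell_1\vee\ell_2\vee\ell_3$, take triangles $\{a_1,a_2,b\}$ and $\{b',a_3,f\}$ and a \emph{ground} vertex $g$. Add the edges $bb'$ and $fg$, and join $a_i$ to the vertex of $\ell_i$. Connect the $m$ ground vertices by a $4$-regular expander \cite{Alon2021} and subdivide each of its edges once. The result has $21m$ vertices with degrees between $2$ and $5$.

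Now perform the following step three times: take two copies of the graph and join every vertex of degree less than $5$ to its copy. This gives $\Gamma$. Its $420m$ edges are partitioned into $16m$ triangles and single edges, so no cut exceeds $404m=cn$.

Every vertex is at bounded distance from the ground vertices of the first copy, because subdivision vertices are joined in all three steps. Neighbours in the expander are at distance two. Since the degrees are bounded, the Poincar\'e inequality of the expander extends along these short paths to $\Gamma$, which is i).

For ii), give each cycle vertex the value of its literal and each subdivision vertex the value $1$. Set $g=0$, $f=1$, $a_i=1-\ell_i$, $b=\ell_1\vee\ell_2$ and $b'=1-b$. Complement the values in the second copy at each doubling. All single edges are cut. All triangles contribute two edges, except for the eight copies of $\{b',a_3,f\}$ of each violated clause.

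For iii), consider a cut with $cn-l$ edges. At most $l$ triangles and single edges fall short of their optimum. By expansion, all but $O(l)$ ground vertices of the first copy lie on one side, which we call $0$. Read an assignment from the cycles of that copy, choosing arbitrarily if a cycle has an uncut edge. Except for $O(l)$ clauses, the ground vertex is $0$ and the cycles, edges and triangles of the clause are cut optimally. Such a clause is satisfied, for otherwise $a_1=a_2=a_3=f=1$ would force $b=b'=0$. Hence $\delta_0m=O(l)$.
\end{proof}

Let $\mathcal G^0$ be obtained by attaching a leaf $v'$ to each vertex $v$ of $\Gamma$. It has $N=2n$ vertices and maximum degree six. We index the leaf links by $v$, with $\phi_v=\unit_{v'}-\unit_v$. Fix rational numbers $0<\alpha<\beta<1$ and define
\begin{gather*}
h=\frac1{\sqrt{2n}}\sum_v\phi_v,\qquad J=L^0-2I,\qquad Y=\frac{L[p]-\alpha L^0}{\beta-\alpha},\\
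H(p)=\tfrac12YJY-K_1(Y^2-2Y)^2-K_2J^2-(c-\tfrac\delta4)I .
\end{gather*}
The matrix $H(p)$ is symmetric. For an assignment $z$, let $p(z)$ equal $\alpha+(\beta-\alpha)s_v(z)$ on the leaf link at $v$ and $\alpha$ on the links of $\Gamma$.

\begin{lemma}\label{lem:static}
There are positive integers $K_1,K_2$, independent of the formula, such that
\begin{equation}\label{eq:complete}
h^\top H(p(z))\,h=\delta/4-16\viol(z)/n
\end{equation}
for all $z$, while for frustrated formulas
\begin{equation}\label{eq:sound}
H(p)\preceq-\tfrac\delta8I\qquad\text{for all }p\in[0,1]^{\mathcal E}.
\end{equation}
\end{lemma}
\begin{proof}
Each eigenvalue $\nu$ of $L_\Gamma$ yields the eigenvalues $1+\nu/2\pm\sqrt{1+\nu^2/4}$ of $L^0$. Thus $Jh=0$, and $J^2\succeq\min\{1,\mu/2\}^2I$ on the orthogonal complement of $h$.

The matrix $Y$ is a weighted Laplacian. Let $w\in\mathbb R^n$ collect its weights on the leaf links. Since $h$ is constant on $\Gamma$, the other weights do not affect $Yh=2(2n)^{-1/2}\sum_vw_v\phi_v$. Using $\phi_u^\top J\phi_v=(L_\Gamma)_{uv}$, and keeping only the leaf entries of $(Y^2-2Y)h$, we obtain
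\begin{align*}
\tfrac12h^\top YJYh&=\tfrac1n\,w^\top L_\Gamma w,\\
\|(Y^2-2Y)h\|^2&\ge\tfrac8n\textstyle\sum_v(w_v^2-w_v)^2 .
\end{align*}
For $p=p(z)$ we have $w=s(z)$ and $Y^2=2Y$, which proves \eqref{eq:complete}.

For general $p$, round $w$ to a nearest $s\in\{0,1\}^n$. Then $|w_v-s_v|\le2|w_v^2-w_v|$ and $\|L_\Gamma\|\le10$. With $\epsilon=\delta/(2c)$,
\[ w^\top L_\Gamma w\le(1+\epsilon)s^\top L_\Gamma s+40(1+\tfrac1\epsilon)\textstyle\sum_v(w_v^2-w_v)^2 . \]
Choose $K_1\ge5(1+1/\epsilon)$, and let $F$ be the sum of the first two terms of $H$. For a frustrated formula, Lemma~\ref{lem:cut} gives $h^\top Fh\le c-\delta/2$. Moreover, $\|F\|=O(1)$ on $[0,1]^{\mathcal E}$. If $y$ is a unit vector with component $y_\perp$ orthogonal to $h$, then
\[ y^\top Fy\le h^\top Fh+4\|F\|\|y_\perp\|\le c-\tfrac{3\delta}8+O(\|y_\perp\|^2). \]
For large $K_2$, the term $-K_2J^2$ absorbs the remainder.
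\end{proof}

Lemma~\ref{lem:static} concerns constant weights. An agent can estimate $L[p]$ by a time average, but an adversary may vary the links on the scale of the averaging window. The next lemma rests on the observation from \cite{Drucker2013, Qiao2019} that a bounded sequence cannot fluctuate on most time scales simultaneously.

\begin{lemma}\label{lem:scales}
Let $R(p)$ be a non-commutative polynomial in $L^0$ and $L[p]$ with rational coefficients. For every degree bound and every $\epsilon>0$, there is a schedule $S$ such that, on all graphs obeying the degree bound,
\begin{enumerate}[i)]
\item $\E S=R(p)$ for Bernoulli links with probabilities $p$, and
\item $\|S\|\le\max_{p\in[0,1]^{\mathcal E}}\|R(p)\|+\epsilon$ for every loss sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
Pad the monomials of $R$ with identities to a common length $l\ge2$. Let $\tilde R(w_1,\dots,w_l)$ result from replacing a factor $L[p]$ in the $j$th position from the right by $L[w_j]$. Then $\tilde R(p,\dots,p)=R(p)$.

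Take $T=l^K$. For $0\le i\le K$, divide $\{0,\dots,T-1\}$ into $l^i$ equal intervals, the blocks of level $i$. Write $\bar\theta_{\mathcal B}$ for the average of $\theta_t$ over a block $\mathcal B$, and $\mathcal B_1,\dots,\mathcal B_l$ for the consecutive blocks of the next level inside it. Let $\langle\cdot\rangle$ denote the average over a uniformly chosen level $i<K$ and a uniformly chosen block of that level. Define
\[ S=\big\langle\tilde R(\bar\theta_{\mathcal B_1},\dots,\bar\theta_{\mathcal B_l})\big\rangle . \]
Expanding the averages puts $S$ in the form \eqref{eq:schedule}, with the $j$th factor of each monomial executed at a time in $\mathcal B_j$. For Bernoulli links, averages over disjoint blocks are independent with mean $p$, which proves i).

Now fix any loss sequence and any link $e$. For each block,
\[ \frac1l\sum_j(\bar\theta^e_{\mathcal B_j}-\bar\theta^e_{\mathcal B})^2=\frac1l\sum_j(\bar\theta^e_{\mathcal B_j})^2-(\bar\theta^e_{\mathcal B})^2 . \]
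Averaged within each level and summed over the levels, the right-hand side telescopes to at most $1$. Hence
\begin{equation}\label{eq:scales}
\Big\langle\textstyle\sum_j|\bar\theta^e_{\mathcal B_j}-\bar\theta^e_{\mathcal B}|\Big\rangle\le l/\sqrt K .
\end{equation}
An entry of $\tilde R$ vanishes unless its two vertices are within distance $l$. Otherwise, it is a function of $O(1)$ weights in $[0,1]$ with Lipschitz constant $O(1)$. By \eqref{eq:scales}, the matrix $S-\langle R(\bar\theta_{\mathcal B})\rangle$ therefore has $O(1)$ non-zero entries in each row and column, each of size $O(K^{-1/2})$. Its norm is $O(K^{-1/2})$, and ii) follows for large $K$.
\end{proof}

\section{Limits of Analysis with Uncertain Probabilities}\label{sec:robust}
\subsection{Robust Stability}
Fix an interval $\I=[\rho_l,\rho_u]\subseteq[0,1]$ with $\rho_l<\rho_u$, however short, and choose $\alpha,\beta$ in its interior. In the following two theorems, the graph is the only input. We start with an agent of low order.

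\begin{theorem}[Five States]\label{thm:five}
For every $\bar\lambda<1$, there are an agent with $n_x=5$ and constants $C$ and $\gamma<1$ such that it is NP-hard to distinguish the following cases for graphs of maximum degree six:
\begin{enumerate}[a)]
\item the MAS is not mean-square stable for some Bernoulli links in $\I$;
\item $\E\|x_k\|^2\le C\gamma^k\|x_0\|^2$ for all $x_0,\theta_0$ and all Markov links with $|p^e-q^e|\le\bar\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal A(p)$ be the system matrix of
\begin{align*}
\dot y&=Y\xi_3-K_2J\xi_4-(c-\tfrac\delta4)y,\\
\dot\xi_1&=\kappa(Yy-\xi_1),\\
\dot\xi_2&=\kappa\big((Y-2I)\xi_1-\xi_2\big),\\
\dot\xi_3&=\kappa\big(\tfrac12J\xi_1-K_1(Y-2I)\xi_2-\xi_3\big),\\
\dot\xi_4&=\kappa(Jy-\xi_4).
\end{align*}
Its blocks are linear combinations of $I$, $L^0$ and $L[p]$. Thus $A(\theta)=I+\tau\mathcal A(\theta)$ is of the form \eqref{eq:mas} with $n_x=5$. We choose rational $\kappa,\tau>0$ below and reduce from Theorem~\ref{thm:pcp}.

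Suppose that $z$ satisfies the formula, and take $p=p(z)$. For $\lambda\ge0$ and $t=\kappa/(\kappa+\lambda)$, eliminating $\xi$ shows that $\lambda$ is an eigenvalue of $\mathcal A(p)$ whenever it is one of
\[ H_\lambda=\tfrac{t^2}2YJY-t^3K_1(Y^2-2Y)^2-tK_2J^2-(c-\tfrac\delta4)I . \]
The largest eigenvalue of this symmetric matrix is continuous and bounded in $\lambda$. By \eqref{eq:complete}, it is positive at $\lambda=0$, so it equals $\lambda$ for some $\lambda>0$. Then $\E A(\theta)$ has the eigenvalue $1+\tau\lambda>1$. The mean state diverges for some $x_0$, which gives a).

Suppose that the formula is frustrated, and let $p\in[0,1]^{\mathcal E}$. We use a standard two-time-scale Lyapunov function \cite{Kokotovic1986}. Write $\dot\xi=\kappa(G_1y+(D-I)\xi)$, where $D$ is strictly block lower triangular, and put $G_2=(I-D)^{-1}G_1$ and $\tilde\xi=\xi-G_2y$. Then
\[ \dot y=H(p)y+G_3\tilde\xi,\qquad\dot{\tilde\xi}=\kappa(D-I)\tilde\xi-G_2\dot y, \]
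where $D$ and the $G_i$ are bounded independently of $\kappa$. Since $D^4=0$, the solution of $(D-I)^\top P+P(D-I)=-I$ is positive definite with $\|P\|,\|P^{-1}\|=O(1)$. By \eqref{eq:sound}, the derivative of $\|y\|^2+\tilde\xi^\top P\tilde\xi$ is at most
\[ -\tfrac\delta4\|y\|^2-\kappa\|\tilde\xi\|^2+O\big(\|y\|\|\tilde\xi\|+\|\tilde\xi\|^2\big). \]
Fix $\kappa$ large. After scaling, we obtain $X(p)\succ0$ with $\|X\|,\|X^{-1}\|=O(1)$ and $\mathcal A(p)^\top X+X\mathcal A(p)\preceq-I$.

Given Markov links as in b), take $X=X(\pi)$ for their stationary probabilities $\pi$. We have $|\E[\theta^e_t\mid\theta_0]-\pi^e|\le\bar\lambda^t$. For $\tau b\le1$, the transition matrix over $b$ steps is $\Phi=I+\tau\sum_{t<b}\mathcal A(\theta_t)+O(\tau^2b^2)$. Therefore
\[ \E[\Phi^\top X\Phi\mid\theta_0]\preceq X-\big(\tau b-O(\tau)-O(\tau^2b^2)\big)I . \]
Choosing first $b$ large and then $\tau$ small makes the bracket a positive constant, and b) follows by iteration.
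\end{proof}

Lemma~\ref{lem:scales} removes every stochastic assumption from the stable case, at the price of a larger agent.

\begin{theorem}[Arbitrary Loss]\label{thm:main}
There are an agent and constants $C$ and $\gamma<1$ such that it is NP-hard to distinguish the following cases for graphs of maximum degree six:
\begin{enumerate}[a)]
\item the MAS is not mean-square stable for some Bernoulli links in $\I$;
\item $\|x_k\|\le C\gamma^k\|x_0\|$ for all $x_0$ and every sequence $\theta_0,\theta_1,\ldots\in\{0,1\}^{\mathcal E}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an integer $C_0$ with $\|H(p)\|\le C_0$ for all $p\in[0,1]^{\mathcal E}$, and put $R=I+H/C_0$. Let $S$ be the schedule of Lemma~\ref{lem:scales} for $\epsilon=\delta/(200C_0)$, and let $T$ be its length. Append two idle steps to $S$ and define
\begin{equation}\label{eq:final}
S'=S+\epsilon\,(L[\theta_T]-L[\theta_{T+1}]).
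\end{equation}
The added term is needed only for Theorem~\ref{thm:sos}. Take the agent of Lemma~\ref{lem:schedule} for $S'$.

If $z$ satisfies the formula, then $\E S'=R(p(z))$ under the Bernoulli links $p(z)$. This matrix is symmetric with $h^\top Rh>1$. Successive rounds are independent, so $y_0=h$ gives the unbounded sequence $\E y_{j(T+2)}=R^jh$. This is a).

If the formula is frustrated, then $\|R(p)\|\le1-\delta/(8C_0)$ on $[0,1]^{\mathcal E}$ by \eqref{eq:sound}. For every loss sequence,
\[ \|S'\|\le1-\delta/(8C_0)+13\epsilon<1, \]
and Lemma~\ref{lem:schedule} yields b).
\end{proof}

\begin{remark}
Unless P\,=\,NP, every polynomial-time test that is sound for Bernoulli links in $\I$ thus rejects infinitely many networks that are stable under arbitrary loss. This covers any polynomial-time implementation of the conditions in \cite{Hespe2023} and of any improvement of them. It also covers tests for larger uncertainty classes, such as time-varying probabilities or correlated links. With a disturbance on every state and the state as output, the worst-case $\mathcal H_2$-norm is infinite in case a) and $O(\sqrt N)$ in case b), so it is NP-hard to approximate within any finite factor.
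\end{remark}

\subsection{Parameter-Dependent Lyapunov Functions}
The usual way to reduce conservatism is to let the Lyapunov matrix and the multipliers depend polynomially on the uncertainty \cite{Bliman2004, Scherer2006}. For Bernoulli links, put
\[ \mathcal L_p(X)=\E[A(\theta)^\top XA(\theta)] . \]

\begin{definition}[Test of Degree $d$]
A matrix polynomial in $p$ is \emph{$d$-certified} if it is a sum of terms $g(p)Q(p)^\top Q(p)$ of degree at most $d$, where $Q$ is a matrix polynomial and $g$ is a possibly empty product of factors $p^e-\rho_l$ and $\rho_u-p^e$. The \emph{test of degree $d$} succeeds if there is a matrix polynomial $X(p)$ such that $X-I$ and $X-\mathcal L_p(X)$ are $d$-certified.
\end{definition}

This test is an LMI, and for every robustly stable MAS it succeeds at some degree \cite{Scherer2006}. No structure or bound is imposed on $X$. We also do not require strict decrease, which only strengthens the following result.

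\begin{theorem}[Degree Lower Bound]\label{thm:sos}
For the agent of Theorem~\ref{thm:main}, there are $c_1>0$ and infinitely many graphs of maximum degree six on which case b) holds but the test of degree $d$ fails for all $d\le c_1N$.
\end{theorem}
\begin{proof}
Take the graphs built from the formulas of Theorem~\ref{thm:pseudo}, so that b) holds. Suppose that the test succeeds, and substitute $p=p(z)$. In this proof, $M_1\succeq M_2$ means that, as a function on the Boolean cube, $M_1-M_2$ is a sum of terms $Q(z)^\top Q(z)$ of degree $O(d+\log N)$.

Each $p^e(z)$ depends on at most two variables. Hence $p^e-\rho_l$, $\rho_u-p^e$ and $\sigma_e^2=p^e(1-p^e)$ are squares of functions of degree at most two. It follows that $X\succeq I$ and $X\succeq\mathcal L_p(X)$. The map $\mathcal L_p$ is a sum of congruences with $A(p)$ and the matrices $\sigma_eL_e\otimes A^c$, so we can apply it $T+2$ times. Let $W$ be the block of $X$ that belongs to $y$. Lemma~\ref{lem:schedule} gives
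\[ W\succeq I,\qquad W\succeq\E[S'^\top WS'] . \]
Expand $S'$ in the orthonormal products of the variables $(\theta^e_t-p^e)/\sigma_e$. Then $\E[S'^\top WS']$ is the sum of $Q^\top WQ$ over the coefficients $Q$, which have degree $O(1)$ in $z$. The constant coefficient is $R$. By \eqref{eq:final}, the coefficient for the single link $e$ at time $T$ is $\epsilon\sigma_eL_e$. With $\omega_e=\phi_e^\top W\phi_e$ and a constant $\eta\in(0,1)$, we get
\begin{equation}\label{eq:two}
W\succeq RWR,\qquad W\succeq\eta\textstyle\sum_e\omega_eL_e .
\end{equation}

The second relation implies $\omega_f\succeq\eta\,\omega_e$ for adjacent links $e,f$. By Lemma~\ref{lem:cut}~i), the graph has diameter $O(\log N)$. So $\Omega=\sum_e\omega_e=\tr(L^0W)$ satisfies $\omega_e\succeq N^{-O(1)}\Omega$ for every $e$. Since $L^0-2hh^\top$ is a constant positive semidefinite matrix, we conclude that $\Omega\succeq h^\top Wh$ and $W\succeq N^{-C_1}\Omega\,hh^\top$ for a constant $C_1$. Iterating the first relation of \eqref{eq:two} gives, for $j=O(\log N)$,
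\begin{equation}\label{eq:chain}
\Omega\succeq h^\top R^jWR^jh\succeq N^{-C_1}\Omega\,(h^\top R^jh)^2 .
\end{equation}

If $c_1$ is small and $N=336m$ is large, all functions used here and below have degree at most $c_0m$. Since $W\succeq I$, we have $\pE[\Omega]>0$. The functional $\E'[f]=\pE[\Omega f]/\pE[\Omega]$ is non-negative on squares and vanishes on $\viol$. Put $u_j=\E'[h^\top R^jh]$. By \eqref{eq:complete}, $u_1=1+\delta/(4C_0)$. Applying $\E'$ to $\|(R^j-u_jI)h\|^2$ shows that $u_{2j}\ge u_j^2$, so $u_j\ge u_1^j$ when $j$ is a power of two. Finally, applying $\pE$ to \eqref{eq:chain} gives
\[ N^{C_1}\ge\E'[(h^\top R^jh)^2]\ge u_j^2\ge u_1^{2j} . \]
This is false for a suitable power of two $j=O(\log N)$.
\end{proof}

\subsection{Agents without Nominal Coupling}
If $A^p=0$, the mean dynamics under Bernoulli links depend only on the eigenvalues of $L[p]$, and the preceding construction breaks down. We instead place the cut in the second moments.

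\begin{theorem}[Lossy Coupling Only]\label{thm:pure}
For all rational $\rho\in(0,1)$ and $\Lambda\ge1$, there are $r>0$ with $[\rho-\Lambda r,\rho+\Lambda r]\subset(0,1)$ and an agent with $A^p=0$ such that it is NP-hard to distinguish the following cases for graphs of maximum degree seven:
\begin{enumerate}[a)]
\item the MAS is not mean-square stable for some Bernoulli links in $[\rho-r,\rho+r]$;
\item the MAS is mean-square stable for all Markov links in $[\rho-\Lambda r,\rho+\Lambda r]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Attach two leaves $v',v''$ to each vertex $v$ of the graph $\Gamma$ from Lemma~\ref{lem:cut}, and let $A_\Gamma$ be the adjacency matrix of $\Gamma$. Until the last step, consider Bernoulli links with $p^e=\rho+rw_e$ and $|w_e|\le\Lambda$. The symbol $o(1)$ refers to operator norms as $r\to0$, uniformly in $\Gamma$ and $w$.

\emph{Step 1: Spectral filters.}
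Let $U$ and $\Psi$ have the columns $(\unit_{v'}-\unit_{v''})/\sqrt2$ and $\unit_{v'}+\unit_{v''}-2\unit_v$, and put $\Pi=UU^\top$. Then $L^0U=U$. On the orthogonal complement of the range of $U$, the eigenvalues $\lambda\in[0,14]$ of $L^0$ solve $(\nu+2-\lambda)(1-\lambda)=2$ for some $\nu\in[0,10]$, so $|\lambda-1|\ge1/6$. Define
\[ Z=(L[p]-\rho I)/r=\tfrac\rho r(L^0-I)+L[w] . \]
We have $U^\top ZU=\diag(\bar w_v)$, where $\bar w_v$ is the average of $w$ over the two leaf links at $v$. The off-diagonal blocks of $Z$ are bounded, and the complementary block has an inverse of norm $O(r)$. By the Schur complement formula,
\begin{equation}\label{eq:filter}
f(Z)=U\diag(f(\bar w_v))U^\top+o(1)
\end{equation}
holds for $f(t)=(t\pm\mathrm i)^{-1}$. By the Stone--Weierstrass theorem, it holds for every fixed continuous $f$ of compact support. Taking $f=1$ on $[-\Lambda,\Lambda]$ approximates $\Pi$. For $a\in\{0,1\}$, let $P_a=U\diag(f_a(\bar w_v))U^\top$ with $f_a(t)=\max\{0,1-2|t-a|\}$.

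\emph{Step 2: An ideal round.}
Let $D$ and $D'$ be independent copies of the difference of two independent samples of $L[\theta]$. Then $DU=UD_0+\Psi\diag(\zeta)/\sqrt8$ with $D_0$ diagonal, where the $\zeta_v$ are independent with mean zero and variance $4\rho(1-\rho)+o(1)$. Since $\Psi^\top(L^0-I)\Psi=32I-4A_\Gamma$,
\begin{align*}
V&:=\Pi D'(L^0-I)D\Pi\\
&\phantom{:}=\tfrac12U\diag(\zeta')(8I-A_\Gamma)\diag(\zeta)U^\top .
\end{align*}
Equip matrices with the Frobenius norm, and let $\iota(u)=U\diag(u)U^\top$, which is an isometry. The second-moment map $Q\mapsto\E[VQV^\top]$ equals $a_0\,\iota M\iota^*+o(1)$, where $a_0>0$ is a constant and
\[ M=(64I+A_\Gamma)/69=I-L_\Gamma/69 . \]
In the same way, the second-moment map of $V_c=P_0VP_1+P_1VP_0$ is $\frac{a_0}{69}\iota A_w\iota^*+o(1)$, with
\[ (A_w)_{uv}=(A_\Gamma)_{uv}\big(f_0(\bar w_u)f_1(\bar w_v)+f_1(\bar w_u)f_0(\bar w_v)\big)^2 . \]
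The number $\chi=\one^\top A_w\one/(2n)$ is at most $1/n$ times the size of the cut $\{v:\bar w_v>1/2\}$. For a frustrated formula, $\chi\le c-\delta$ for all $w$. For a satisfying assignment $z$, putting $w=s_v(z)$ on both leaf links at $v$ and $w=0$ elsewhere gives $\chi=c$.

Multiply $j$ copies of $V$, one copy of $V_c$ and $j$ further copies of $V$, all independent, and scale the product by a rational number. By Lemma~\ref{lem:cut}, $\|M^j-\one\one^\top/n\|\le(1-\mu/69)^j$. Given $\epsilon>0$, we can therefore choose $j$ and the scale such that the second-moment map of the product is within $\epsilon+o(1)$ of
\begin{equation}\label{eq:rankone}
\frac{\chi}{c-\delta/2}\,\mathcal P,
\end{equation}
where $\mathcal P$ is the orthogonal projector onto the multiples of $\Pi$.

\emph{Step 3: The schedule.}
Replace $L^0$ by $L[p]/\rho$, and replace $\Pi,P_0,P_1$ by the functions of $Z$ in \eqref{eq:filter}. Fix a rational $r$ so small that the distance to \eqref{eq:rankone} is at most $2\epsilon$. Next, approximate these functions by rational polynomials in $L[p]$, so that the distance is at most $3\epsilon$.

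Pad the resulting monomials to a common layout, in which every $D$ or $D'$ occupies two time steps and every other position occupies $b$ steps. Replace $L[p]$ by the average $\bar L$ of $L[\theta_t]$ over the steps of its position, and begin with one idle step. This is a schedule $S$ without $L^0$. Different positions are independent, $\E\bar L=L[p]$, and
\[ \E[\bar L\otimes\bar L]-L[p]\otimes L[p]=\frac1b\sum_ep^e(1-p^e)L_e\otimes L_e . \]
The right-hand side has norm $O(1/b)$, because $0\preceq L_e\otimes L_e\preceq2L_e\otimes I$. For large $b$, the map $\mathcal T=\E[S\otimes S]$ is thus within $4\epsilon$ of \eqref{eq:rankone}.

Take $\epsilon$ small compared with $\delta/c$. For a frustrated formula, $\|\mathcal T\|\le1-\epsilon$ for all $w$. For a satisfiable one and the weights above, the Bauer--Fike theorem and continuity of the spectrum give an eigenvalue of $\mathcal T$ within $4\epsilon$ of $c/(c-\delta/2)$. It lies outside the unit circle, which yields a).

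\emph{Step 4: Markov links.}
Insert $g-1$ idle steps after each step of $S$ and apply Lemma~\ref{lem:schedule}. This does not change $\mathcal T$. Let the formula be frustrated, and consider stationary Markov links as in b). Their stationary probabilities lie in $[\rho-\Lambda r,\rho+\Lambda r]$; let $\mathcal T$ refer to these probabilities. The joint chain is reversible. On square-integrable functions of the mode, its transition operator $P$ satisfies $\|P^g-P_\infty\|\le(2\Lambda r)^g$, where $P_\infty$ takes the stationary mean.

In the notation of \eqref{eq:schedule} for $S$, one round maps the function $\E[y_k\otimes y_k\mid\theta_k]$ by the operator
\[ \sum_{a,a'}c_ac_{a'}\,P^g\mathbf M_{T-1}\cdots P^g\mathbf M_1P^g\mathbf M_0, \]
where $\mathbf M_t$ multiplies by $M_{a,t}\otimes M_{a',t}$, has norm $O(1)$, and $\mathbf M_0=I$. Replacing each $P^g$ by $P_\infty$ gives $\mathcal TP_\infty$ and changes the operator by $O((2\Lambda r)^g)$. Since $2\Lambda r<1$, the operator is a strict contraction for a large constant $g$. Every mode has positive stationary probability, so b) follows.
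\end{proof}

\begin{remark}
Consider the largest radius around $\rho$ within which all probabilities give a stable MAS. By Theorem~\ref{thm:pure}, it is NP-hard to approximate within any factor below $\Lambda$, for Bernoulli and for Markov links alike. The gap is weaker than that of Theorem~\ref{thm:main}, since $r$ is small and the stable case is stochastic.
\end{remark}

\section{Application to Rings and Lattices}\label{sec:example}
The hard networks above are expanders, whereas the examples in \cite{Hespe2023} are rings and patches of the triangular lattice. An elementary finite-propagation argument shows that this difference matters. A class of graphs has \emph{subexponential growth} if its balls of radius $T$ have at most $v(T)$ vertices, where $v(T)^{1/T}\to1$.

\begin{proposition}\label{prop:lattice}
Fix an agent, an interval $\I$ with rational endpoints, a class of subexponential growth, and constants $C$ and $\gamma<1$. There is a linear-time test on this class that accepts only networks which are mean-square stable for all Markov links in $\I$. It accepts every network with $\E\|x_k\|^2\le C\gamma^k\|x_0\|^2$ for all such links and all $x_0,\theta_0$.
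\end{proposition}
\begin{proof}
Choose $T$ with $v(T)C\gamma^T\le1/2$, and let $\Phi$ be the transition matrix over $T$ steps. Accept if
\[ v(T)\,\E\|\Phi x^i\|^2\le\tfrac12\|x^i\|^2 \]
for every agent $i$, every state $x^i$ supported on it, and all admissible probabilities and initial modes. This condition depends only on the ball of radius $T$ around $i$. It can be tabulated once for the finitely many such balls by quantifier elimination. By the choice of $T$, all networks with the stated decay are accepted.

For $x=\sum_ix^i$, at most $v(T)$ of the vectors $\Phi x^i$ are non-zero at any one agent. Hence $\|\Phi x\|^2\le v(T)\sum_i\|\Phi x^i\|^2$, and acceptance implies that $\E\|x_k\|^2$ is at least halved every $T$ steps.
\end{proof}

For rings and triangular patches, one can take $v(T)=2T+1$ and $v(T)=3T^2+3T+1$, respectively. On these networks, the two cases of Theorem~\ref{thm:main} can therefore be told apart in linear time, although the constant may be very large. A bound on the degree alone does not suffice for this unless P\,=\,NP.

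\section{Conclusions}\label{sec:conclusions}
For decomposable MASs on general networks of bounded degree, uncertain heterogeneous transmission probabilities rule out a polynomial-time stability test of bounded conservatism unless P\,=\,NP. With nominal coupling, such a test must reject even some networks that are stable under arbitrary loss, and sum-of-squares tests do so unconditionally up to a degree linear in the network size. Guarantees on conservatism therefore need restrictions on the agents or on the geometry of the network. Our agents are built for the reductions, and those of Theorems~\ref{thm:main} and~\ref{thm:pure} have very high order. We have not settled the problem for agents that exchange a single scalar, nor whether the gap of Theorem~\ref{thm:main} persists when $A^p=0$.

\end{document}
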